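# A Short Convergence Proof for Asynchronous Accelerated Proximal Coordinate Descent on Nonconvex Nonsmooth Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Kazemi and Wang (2019) concerns asynchronous accelerated proximal coordinate descent (AAPCD). It states that the iterates are bounded, that their objective values converge, and that every limit point is a critical point attaining the limiting value. We prove this under the original stepsize and momentum conditions from a single inequality: each iterate minimizes the objective plus a quadratic centered at that iterate, up to a summable error. The proof needs no Lyapunov function, no subdifferential calculus and no separate continuity argument for the regularizer. It covers both bounded and unbounded stochastic delays. The original theorem also asserts a last-iterate rate for the subgradient norm. We show that this clause is false and derive a corrected rate from the same inequality.

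## Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^m}F(x)=f(x)+g(x),\qquad g(x)=\sum_{j=1}^m g_j(x_j),\tag{1}$$

where $f$ is smooth, each $g_j$ is lower semicontinuous, and no convexity is assumed. AAPCD changes one coordinate at a time. It takes a proximal step with a possibly outdated gradient, extrapolates, and keeps the better of the two points.

The usual analysis of such methods first shows that the steps tend to zero. It then does further work to recover information about subgradients and function values. Much of that work arises because the first stage discards the decrease achieved in the proximal subproblem. We keep this decrease. Adding the subproblems over one sweep of the coordinates then gives

$$F(y^k)\le F(u)+\tfrac1\eta\|u-y^k\|^2+\varepsilon_k\quad\text{for all }u,\qquad \sum_k\varepsilon_k<\infty,$$

where $y^k$ is the iterate and $\eta$ the stepsize. The statements about limit points follow by letting $k\to\infty$.

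### Contributions

We give a self-contained proof of Theorem 1 of Kazemi and Wang (2019), henceforth KW, and of its counterpart for unbounded stochastic delays, KW's Theorem 3. The parameter ranges are unchanged. For the latter theorem we bound the delay probabilities conditionally on the past, as KW's proof does, and we show that this reading is necessary.

We prove every conclusion of these theorems except the clause $\mathbb E\,\mathrm{dist}(0,\partial F(y^k))=o(1/\sqrt k)$. That clause is false, since the distance can exceed $1$ for all $k$. We prove that the rate holds at points near the iterates, outside a set of iterations of density zero. Neither qualification can be removed.

As a by-product, the same inequality gives linear and sublinear rates under the Kurdyka-Łojasiewicz (KL) property of $F$ alone.

## Related Works

**Proximal Gradient Algorithms:** The standard nonconvex analysis (Bolte, Sabach, and Teboulle 2014) has four steps:

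1. Prove that the steps are square summable.
2. Construct and bound a subgradient at each iterate.
3. Prove that $g$ converges to the right value along convergent subsequences.
4. Invoke closedness of the limiting subdifferential.

For methods without delays, Xu and Yin (2017) replace steps 2 and 4 by a limit in each block subproblem, taken along a subsequence chosen for that block. They still use step 3 and the product rule for subdifferentials, and their rates need a separate subgradient bound. Safeguarding extrapolation by comparing objective values appears in Li and Lin (2015).

The principle behind our proof, that a small model decrease certifies near-stationarity at a nearby point, is due to Drusvyatskiy, Ioffe, and Lewis (2021). They also observe that subgradients at the iterates themselves need not vanish. Davis and Drusvyatskiy (2019) measure stationarity at a proximal point of $F$, as we do for the rate. Yang (2026) retains block model decreases and applies the KL inequality at an auxiliary proximal point, for synchronous randomized updates and objectives continuous on their domain.

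**Asynchronous Coordinate Descent:** Davis (2016) and KW follow the four steps above and use a weighted Lyapunov function for the first. Sun, Hannah, and Yin (2017) develop such functions for smooth problems with bounded or unbounded delays. Their $o(1/\sqrt k)$ rate concerns the best iterate. The most direct earlier proof we know for delays and nonconvex $g$ is that of Zhou et al. (2018), for a method without momentum. It obtains step 1 by plain summation, in the manner of Bertsekas and Tsitsiklis (1989, Section 7.5), and then carries out steps 2–4.

We borrow that summation. Our simplification is Lemma 1, which replaces steps 2–4 and holds for arbitrary delays.

## Preliminaries and Assumptions

At iteration $k$ the gradient is evaluated at

$$\hat y^k=y^k-\sum_{h\in I(k)}(y^{h+1}-y^h),\qquad I(k)\subseteq\{k-d_k,\dots,k-1\},\tag{2}$$

where $d_k\in\{0,\dots,k\}$ is the delay. For the selected coordinate $j=j_k$, the proximal step minimizes the model

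$$M_k(t)=\langle\nabla_jf(\hat y^k),t-y_j^k\rangle+\tfrac1{2\eta}|t-y_j^k|^2+g_j(t)-g_j(y_j^k).\tag{3}$$

> **Algorithm 1 (AAPCD, KW).** Given $y^0$, a stepsize $\eta>0$ and a threshold $T_1\ge0$, repeat for $k=0,1,\dots$
>
> 1. Select a coordinate $j_k$.
> 2. Obtain $x^{k+1}$ from $y^k$ by replacing coordinate $j_k$ with a minimizer of $M_k$.
> 3. Take $\beta_k>0$ if $d_k\le T_1$, and $\beta_k\in(-1,0)$ otherwise. Put $v^k=x^{k+1}+\beta_k(x^{k+1}-y^k)$.
> 4. Put $y^{k+1}=x^{k+1}$ if $F(x^{k+1})\le F(v^k)$, and $y^{k+1}=v^k$ otherwise.

Nothing below changes if the coordinates are blocks. As in KW, the parameter $\beta=\max_k\beta_k$ is the largest momentum used. It is positive because $d_0=0$. Write

$$s_k=\|x^{k+1}-y^k\|,\qquad \Delta_k=\|y^{k+1}-y^k\|,\qquad e_k=\|\hat y^k-y^k\|,$$

with $\Delta_h=0$ for $h<0$. The algorithm, (2) and the Cauchy-Schwarz inequality give

$$F(y^{k+1})\le F(x^{k+1}),\qquad \Delta_k\le(1+\beta)s_k,\qquad e_k^2\le d_k\sum_{h=k-d_k}^{k-1}\Delta_h^2.\tag{4}$$

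We use the three assumptions of KW.

**Assumption 1.** Each $g_j$ is proper and lower semicontinuous. The function $F$ is bounded below and has bounded sublevel sets.

**Assumption 2.** The function $f$ has an $L$-Lipschitz gradient.

**Assumption 3.** For some fixed $K$ and every $k\ge0$, each coordinate occurs among $j_{k+1},\dots,j_{k+K}$.

We take $F(y^0)<\infty$, which is automatic for real-valued $g$. All $F(y^k)$ are then finite. Every stepsize below satisfies $\eta<1/L$, so we may put

$$a=\frac1{2\eta}-\frac L2>0,\qquad b=\frac{L^2}{2a}.$$

Assumption 2 gives $|f(u)-f(y)-\langle\nabla f(y),u-y\rangle|\le\frac L2\|u-y\|^2$. By Young's inequality, for all $u,y,w\in\mathbb R^m$,

$$|f(u)-f(y)-\langle w,u-y\rangle|\le\Big(\frac1{2\eta}-\frac a2\Big)\|u-y\|^2+\frac1{2a}\|w-\nabla f(y)\|^2.\tag{5}$$

Let $\partial F$ be the limiting subdifferential. A point $y$ is critical if $0\in\partial F(y)$. We need only one fact about $\partial F$:

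$$z\text{ minimizes }F+\lambda\|\cdot-y\|^2\quad\Longrightarrow\quad 2\lambda(y-z)\in\partial F(z).\tag{6}$$

Indeed, expanding the square gives $F(u)\ge F(z)+\langle2\lambda(y-z),u-z\rangle-\lambda\|u-z\|^2$, so this vector is even a Fréchet subgradient.

For the rate we measure stationarity by the 1-Lipschitz function

$$S(y)=\inf_z\big\{\|z-y\|+\mathrm{dist}(0,\partial F(z))\big\}.$$

If $F$ has an $L'$-Lipschitz gradient, then $S(y)\le\|\nabla F(y)\|\le\max\{1,L'\}S(y)$.

Finally, KW's conclusions mention Lyapunov functions of the form

$$G(y^k)=F(y^k)+\xi_k,\qquad \xi_k=\sum_{h<k}\nu_{k-1-h}\Delta_h^2,$$

with fixed nonnegative summable weights $\nu_i$. We recover those conclusions from the identity $\sum_k\xi_k=(\sum_i\nu_i)(\sum_h\Delta_h^2)$ and make no other use of $G$.

## AAPCD with Bounded Delays

Define

$$D_k=F(y^k)-F(y^{k+1})-\frac a2s_k^2+be_k^2,\qquad \varepsilon_k=\sum_{l=k}^{k+K}\big(D_l+b\|\hat y^l-y^k\|^2\big).\tag{7}$$

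The following lemma makes no assumption on the delays. All proofs are in the Supplemental Materials.

**Lemma 1.** *Under Assumptions 1–3 and $\eta<1/L$, we have $D_k\ge0$ and*

$$F(y^k)\le F(u)+\frac1\eta\|u-y^k\|^2+\varepsilon_k\qquad\text{for all }k\ge0,\ u\in\mathbb R^m.\tag{8}$$

Now suppose that $d_k\le\tau$ for all $k$. In this case KW's weights $\nu_i$ are proportional to $\max\{\tau-i,0\}$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $d_k\le\tau$, and that*

$$\eta<\frac1{L+2LT_1(1+\beta)},\qquad -1<\beta_k<\frac1{L\tau}\Big(\frac1{2\eta}-\frac L2\Big)-1.$$

*Then the following hold, with the pathwise statements valid on every run.*

1. *The sequence $\{y^k\}$ is bounded, and $\mathbb E\|y^{k+1}-y^k\|\to0$.*
2. *Its set $\Omega$ of limit points is nonempty and compact. The function $F$ takes a single value $F^*$ on $\Omega$, and both $F(y^k)$ and $G(y^k)$ tend to $F^*$.*
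3. *Every point of $\Omega$ is critical for $F$.*
4. *$\sum_k\mathbb E\,S(y^k)^2<\infty$. Consequently $\mathbb E\,S(y^k)=o(1/\sqrt k)$ as $k\to\infty$ outside a set of density zero.*

**Remark 1.** The set $\Omega$ and the value $F^*$ may depend on the run. No independence between coordinates and delays is assumed.

**Remark 2.** Items 1–3 are KW's Theorem 1 without its rate clause, and item 4 corrects that clause. KW's derivation of the rate applies the proximal optimality condition to coordinates that may have been extrapolated. It also treats a summable sequence as $o(1/k)$. Examples 1 and 2 show that neither step can be repaired.

## AAPCD with Unbounded Delays

Let $\mathcal F_k=\sigma(y^0,\dots,y^k)$, and suppose there are fixed numbers $p_i$ such that

$$\mathbb P(d_k=i\mid\mathcal F_k)\le p_i\quad\text{for all }k,i.\tag{9}$$

Put $c_i=\sum_{t\ge1}t(t+i)p_{t+i}$ and assume $\sum_ic_i<\infty$. KW's weights $\nu_i$ are now proportional to $c_i$. The proof of Theorem 1 carries over, with $c_0=\sum_ii^2p_i$ in place of $\tau^2$.

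**Theorem 2.** *Suppose that Assumptions 1–3 hold, that the delays are as above, and that*

$$\eta<\frac1{L+2L\sqrt{c_{T_1}}(1+\beta)},\qquad -1<\beta_k<\frac1{L\sqrt{c_0}}\Big(\frac1{2\eta}-\frac L2\Big)-1.$$

*Then items 1–4 of Theorem 1 hold, with the pathwise statements valid almost surely. Moreover, $\mathbb E\,\xi_k\to0$.*

**Remark 3.** KW introduce $p_i$ as a bound on $\mathbb P(d_k=i)$, but the proof of their Lemma 2 uses the conditional bound (9). Example 3 shows that unconditional bounds do not suffice.

## Deterministic AAPCD

Theorem 1 holds on every run, so it also covers deterministic choices of coordinates and bounded delays. Inequality (8) gives rates for the objective values as well.

**Theorem 3.** *Fix a run under the conditions of Theorem 1. Suppose that $F$ has the uniformized KL property on $\Omega$ with exponent $\theta\in(0,1]$. That is, for some $c,\gamma>0$,*

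$$(F(u)-F^*)^{1-\theta}\le c\,\mathrm{dist}(0,\partial F(u))$$

*whenever $\mathrm{dist}(u,\Omega)<\gamma$ and $F^*<F(u)<F^*+\gamma$. Put $r_k=|F(y^k)-F^*|+\xi_k$.*

1. *If $\theta\ge\frac12$, then $r_k=O(q^k)$ for some $q\in(0,1)$.*
2. *If $\theta<\frac12$, then $r_k=O(k^{-1/(1-2\theta)})$.*

**Remark 4.** These are the linear and sublinear orders of KW's Theorem 7. We do not reproduce its explicit constants or its finite-termination case, and we use the parameter conditions of Theorem 1. The delay-adaptive conditions of KW's Theorems 5–7 allow divergence, as Example 3 shows.

## Counterexamples

These examples are not used in the proofs. In all three, $m=L=T_1=1$ and $\eta=\frac18$. In the first two, $d_k=0$, $\tau=1$ and $\beta_k=1$. The conditions of Theorem 1 then read $\frac18<\frac15$ and $-1<1<\frac52$.

**Example 1 (subgradients at the iterates need not vanish).** Let $q=\frac34$ and $f(t)=t^2/2$. Let $g(t)$ be the distance from $t$ to the complement of $\bigcup_{k\ge0}J_k$, where

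$$J_k=\big(q^k-q^{2k}/20,\ q^k+q^{2k}/10\big)\subseteq(0.95q^k,\ 1.1q^k).$$

These intervals are disjoint and contain none of the points $\frac78q^k$. Hence $g(\frac78q^k)=0$, $g(q^k)=q^{2k}/20$ and $g'(q^k)=1$.

If $y^k=q^k$, then $x^{k+1}=\frac78q^k$ because $g\ge0$ vanishes there, and $v^k=q^{k+1}$. The extrapolation is accepted, since

$$F(v^k)=\tfrac{99}{320}q^{2k}<\tfrac{49}{128}q^{2k}=F(x^{k+1}).$$

Starting from $y^0=1$, we obtain $\mathrm{dist}(0,\partial F(y^k))=1+q^k>1$ for every $k$.

**Example 2 (exceptional iterations occur even when $g=0$).** Put

$$\alpha_k=\sum_{n\ge1}2^{-n}(4/5)^{|k-16^n|},\qquad t_k=\sum_{h\ge k}\alpha_h.$$

Then $t_k\downarrow0$ and $|\alpha_{k+1}-\alpha_k|\le\alpha_k/4$. Define $f'$ by $f'(t_k)=4\alpha_k$ and $f'(0)=0$, interpolating linearly and extending with slope $1$ outside $[0,t_0]$. Then $f'$ is 1-Lipschitz, and $f$ is coercive and strictly increasing on $(0,\infty)$.

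From $y^k=t_k$ we get $x^{k+1}=t_k-\alpha_k/2$ and $y^{k+1}=v^k=t_{k+1}$. Starting from $y^0=t_0$, at $k=16^n$ we have

$$\sqrt k\,S(y^k)=\sqrt k\,|F'(y^k)|\ge2^{n+2}.$$

**Example 3 (negative momentum does not offset long delays).** Let $y^0=8$, $d_k=k\bmod24$ and $\hat y^k=y^{k-d_k}$. Use an irrational momentum $\beta\in(0,1)$ when $d_k\le1$, and an irrational $\beta'\in(-1,0)$ otherwise. Put $\lambda=1-\max\{\beta,|\beta'|\}$. Let $f(t)=t^2/2$, and let $g(t)=0$ for $t\in\mathbb Z$ and $g(t)=t^2/\lambda^2$ otherwise. Assumptions 1–3 hold.

We claim that $y^{24n+i}=(-2)^n(8-i)$ for $0\le i\le24$. Suppose this holds at $k=24n+i$ with $i<24$. The gradient step lands on an integer, so $x^{k+1}=(-2)^n(7-i)$. The point $v^k=(-2)^n(7-i-\beta_k)$ is irrational and satisfies $|v^k|\ge\lambda|x^{k+1}|$, so it is rejected. This proves the claim, and the iterates are unbounded.

With the choice $\epsilon_i=2^{-i}$, the hypotheses of KW's Theorem 5 ask for some $c\in(0,1)$ with

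$$\eta=\frac{c}{1+2\sqrt2(1+\beta)},\qquad c\sqrt{2^{d_k}-1}\,(1+\beta_k)<1+\beta.$$

Both hold when $\beta'$ is close to $-1$. The boundedness asserted by that theorem therefore fails.

Now use this delay sequence with probability $p$, and zero delays otherwise. The unconditional bounds $p_0=1$, $p_1=\dots=p_{23}=p$ give $c_i=O(p)$. For small $p$ the parameter conditions of Theorem 2 hold, yet the iterates are unbounded with probability $p$.

## Conclusion

Keeping the model decrease reduces the analysis of AAPCD to one inequality and one telescoping sum. Criticality of the limit points, constancy of $F$ on them, and the corrected rate all follow from (8). For Theorems 1 and 2, the delay model matters only through a bound on $\sum_ke_k^2$.

## Supplemental Materials

### Proof of Lemma 1

By (4), and by (5) with $w=\nabla f(\hat y^k)$,

$$F(y^{k+1})-F(y^k)\le F(x^{k+1})-F(y^k)\le\min M_k-\frac a2s_k^2+be_k^2.$$

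Thus $-D_k\le\min M_k\le M_k(y^k_{j_k})=0$.

Fix $k$ and $u$. Let $l_j$ be the first iteration $l\ge k$ with $j_l=j$. The $l_j$ are distinct elements of $\{k,\dots,k+K\}$, and $y_j^{l_j}=y_j^k$. Put $w_j=\nabla_jf(\hat y^{l_j})$, so that $\|w-\nabla f(y^k)\|^2\le L^2\sum_j\|\hat y^{l_j}-y^k\|^2$. Adding the models and applying (5) again,

$$\begin{aligned}-\sum_jD_{l_j}\le\sum_jM_{l_j}(u_j)&=\langle w,u-y^k\rangle+\frac1{2\eta}\|u-y^k\|^2+g(u)-g(y^k)\\&\le F(u)-F(y^k)+\frac1\eta\|u-y^k\|^2+b\sum_j\|\hat y^{l_j}-y^k\|^2.\end{aligned}$$

All terms of $\varepsilon_k$ are nonnegative, so (8) follows. ∎

### Proof of Theorem 1

**Item 1.** Summing the definition of $D_k$ gives

$$F(y^n)+\sum_{k<n}\Big(D_k+\frac a2s_k^2\Big)=F(y^0)+b\sum_{k<n}e_k^2.\tag{10}$$

By (4), $\sum_{k<n}e_k^2\le\tau^2(1+\beta)^2\sum_{k<n}s_k^2$. The momentum condition says that $L\tau(1+\beta)<a$, so $\sigma:=\frac a2-b\tau^2(1+\beta)^2>0$. Hence

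$$F(y^n)+\sum_{k<n}(D_k+\sigma s_k^2)\le F(y^0).$$

By Assumption 1 the iterates are bounded. Since $\|\hat y^l-y^k\|\le e_l+\Delta_k+\dots+\Delta_{l-1}$, there is a constant $C$ depending only on $b$ and $K$ such that

$$\varepsilon_k\le C\sum_{l=k}^{k+K}(D_l+e_l^2+\Delta_l^2).\tag{11}$$

The sums of $D_k$, $s_k^2$, $\Delta_k^2$, $e_k^2$, $\xi_k$ and $\varepsilon_k$ are therefore bounded by constants independent of the run. In particular $\mathbb E\Delta_k\to0$.

**Items 2 and 3.** By (10), $F(y^k)$ converges to some $F^*$. So does $G(y^k)$, because $\xi_k\to0$. The limit set $\Omega$ of a bounded sequence is nonempty and compact. Let $\bar y\in\Omega$, and let $k\to\infty$ in (8) along a subsequence with $y^k\to\bar y$. Together with lower semicontinuity, this gives

$$F(\bar y)\le F^*\le F(u)+\frac1\eta\|u-\bar y\|^2\qquad\text{for all }u.$$

Taking $u=\bar y$ yields $F(\bar y)=F^*$, and (6) yields $0\in\partial F(\bar y)$.

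**Item 4.** By Assumption 1, $F+\frac2\eta\|\cdot-y^k\|^2$ has a minimizer $z^k$. Minimality and (8) give

$$F(z^k)+\frac2\eta\|z^k-y^k\|^2\le F(y^k)\le F(z^k)+\frac1\eta\|z^k-y^k\|^2+\varepsilon_k.$$

With (6), it follows that

$$\|z^k-y^k\|^2\le\eta\varepsilon_k,\qquad \mathrm{dist}(0,\partial F(z^k))^2\le\frac{16\varepsilon_k}\eta,\qquad 0\le F(y^k)-F(z^k)\le2\varepsilon_k.\tag{12}$$

So $A_k=\mathbb E\,S(y^k)^2$ is summable. Choose positive $\omega_k\to\infty$ with $\sum_k\omega_kA_k<\infty$. The set $B=\{k:k\omega_kA_k>1\}$ satisfies $\sum_{k\in B}1/k<\infty$, so it has density zero. Outside $B$ we have $\mathbb E\,S(y^k)\le\sqrt{A_k}\le(k\omega_k)^{-1/2}$. ∎

### Proof of Theorem 2

For $h<k$ the step $\Delta_h$ is $\mathcal F_k$-measurable. Thus (4) and (9) give $\mathbb Ee_k^2\le\sum_iip_i\sum_{h=k-i}^{k-1}\mathbb E\Delta_h^2$, and so

$$\sum_{k<n}\mathbb Ee_k^2\le c_0(1+\beta)^2\sum_{k<n-1}\mathbb Es_k^2.$$

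Insert this in (10) and use $F(y^n)\ge\inf F$. Induction on $n$ shows that every $\mathbb Es_k^2$ is finite. We may then rearrange to get

$$\sum_k\mathbb E(D_k+\sigma s_k^2)\le F(y^0)-\inf F,\qquad\text{where now }\sigma=\frac a2-bc_0(1+\beta)^2>0.$$

As before, the sums of $D_k$, $s_k^2$, $\Delta_k^2$, $e_k^2$, $\xi_k$ and $\varepsilon_k$ have finite expectations. Hence $\mathbb E\Delta_k\to0$ and $\mathbb E\xi_k\to0$, and all these sums are almost surely finite.

On that event $F(y^k)$ converges by (10), so $\{y^k\}$ is bounded by Assumption 1. The proofs of items 2–4 apply unchanged. In both theorems $F(y^k)$ and $G(y^k)$ also converge in mean, because $\inf F\le F(y^k)\le F(y^0)+b\sum_le_l^2$ and the upper bound is integrable. ∎

### Proof of Theorem 3

Shrink $\gamma$ so that $\gamma\le1$. The KL inequality for $\theta>\frac12$ then implies the one for $\theta=\frac12$, so we may assume $\rho:=2-2\theta\ge1$. With $\sigma$ as in the proof of Theorem 1, put

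$$R_k=\sum_{l\ge k}(D_l+\sigma s_l^2),\qquad W_k=R_{k-\tau}-R_{k+K+1}.$$

Below, $k$ is large and $C$ denotes constants independent of $k$. By (7) and (4),

$$F(y^k)-F^*=\sum_{l\ge k}\Big(D_l+\frac a2s_l^2-be_l^2\Big),\qquad b\sum_{l\ge k}e_l^2\le\Big(\frac a2-\sigma\Big)\sum_{l\ge k-\tau}s_l^2.$$

Therefore $r_k\le CR_{k-\tau}$ and $R_{k-\tau}\le F(y^k)-F^*+CW_k$. Also $\varepsilon_k\le CW_k$, by (11) and (4).

By (12), $\mathrm{dist}(z^k,\Omega)\to0$ and $F(z^k)\to F^*$. Either $F(z^k)\le F^*$ or the KL inequality applies at $z^k$. In both cases (12) gives

$$F(y^k)-F^*\le2\varepsilon_k+C\varepsilon_k^{1/\rho}.$$

Since $W_k\to0$, we obtain $R_{k-\tau}^\rho\le CW_k$. With $N=\tau+K+1$ and some $\kappa\in(0,1)$, this reads

$$R_{k+N}\le R_k-\kappa R_k^\rho.$$

We finish in the standard way (Attouch and Bolte 2009). The sequence $R_k$ is nonincreasing, and there is nothing to prove if it reaches zero. If $\rho=1$, it decays geometrically. If $\rho>1$, convexity of $t\mapsto t^{1-\rho}$ gives $R_{k+N}^{1-\rho}\ge R_k^{1-\rho}+(\rho-1)\kappa$. Hence $R_k=O(k^{-1/(\rho-1)})$, where $\rho-1=1-2\theta$. Both rates pass to $r_k\le CR_{k-\tau}$. ∎
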